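# Gaps Between the Fraction Function Penalty and Linear Programming in Uniform Recovery of Sparse Nonnegative Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse nonnegative solutions of underdetermined linear systems are commonly computed by linear programming, and the non-convex fraction function penalty has been proposed as an improvement. Without a sign constraint, such concave penalties are known to be at least as good as the $\ell_1$-norm at recovering all signals of a given sparsity. In this paper, we show that the nonnegativity constraint can reverse the comparison. Firstly, we consider $m\times n$ Gaussian matrices with $m/n\to\delta\in(0,1/2)$. With probability exponentially close to one, the largest sparsity recovered uniformly by the fraction function is smaller than that of linear programming by a positive multiple of $n$, for every value of its parameter. Secondly, in the same regime we obtain such a gap for every fixed nonlinear separable $C^1$ penalty with finite positive slope at zero, and for $\ell_p$-minimization with $p<1$ close to $1$. Finally, for low-pass Fourier matrices without the zero frequency and $m/n\to\delta\in(0,1)$, linear programming recovers all $m/2$-sparse nonnegative signals, whereas the fraction function reaches only sparsity $\Theta(\log m)$.

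## I. Introduction

Intensities, concentrations and mixture weights are nonnegative, and often only a few of them are nonzero. Their recovery from linear measurements is modeled by

$$(P_0^{\ge})\qquad \min\|x\|_0\quad\text{subject to}\quad Ax=b,\ x\ge0,$$

where $A$ is a real $m\times n$ matrix with $m<n$. The usual relaxation is the linear program

$$(P_1^{\ge})\qquad \min\|x\|_1\quad\text{subject to}\quad Ax=b,\ x\ge0.$$

Its success on all $k$-sparse signals is a neighborliness property of a polytope [2]. For Gaussian matrices with $m$ proportional to $n$, this holds up to a sparsity proportional to $n$ (see, e.g., [3], [4]).

Cui, Li, Wen and Peng [1] study instead the problem

$$(P_\rho^{\ge})\qquad \min P_\rho(x):=\sum_{i=1}^n\rho(x_i)\quad\text{subject to}\quad Ax=b,\ x\ge0,$$

with the fraction function $\rho_a(t)=at/(at+1)$, $a>0$. They also study its regularization form

$$(FP_{a,\lambda}^{\ge})\qquad \min_{x\ge0}\ \|Ax-b\|_2^2+\lambda P_{\rho_a}(x).$$

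They prove that the constrained problem solves $(P_0^{\ge})$ once $a$ exceeds a number depending on $A$ and $b$. Their experiments with a $100\times256$ Gaussian matrix favor the method over linear programming. We ask how much of this advantage can be made independent of $b$.

Without the constraint $x\ge0$, the answer is known. If $\ell_1$-minimization recovers every $k$-sparse vector, so does every increasing concave penalty of the magnitudes (Gribonval and Nielsen [5]; see Tran and Webster [6] for non-separable penalties). For weakly convex penalties, the null space constant is exactly that of $\ell_1$ [7]. The closest negative result is due to Wang, Xu and Tang [8]. They show that $\ell_p$ can lose to $\ell_1$ on one fixed support with fixed signs. Over all supports and signs, $\ell_p$ remains at least as good in their setting.

With the constraint $x\ge0$, we prove that the loss occurs in uniform recovery itself. Let $k_{\rm LP}(A)$ and $k_{\rm FP}(A)$ be the largest sparsities at which linear programming and the fraction function, respectively, recover every nonnegative signal. For Gaussian matrices with $m/n\to\delta\in(0,1/2)$, we show that with high probability

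$$k_{\rm FP}(A)\le k_{\rm LP}(A)-c(\delta)\,n,\qquad c(\delta)>0.$$

In this regime, every fixed nonlinear $C^1$ penalty with $0<\rho'(0)<\infty$ has such a gap, with a constant that also depends on $\rho$. The signal that is lost is not even a stationary point. It is chosen after the matrix, so there is no conflict with experiments on random signals.

The mechanism is that a concave penalty makes it cheap to increase an entry that is already large. However, each such entry uses one unit of sparsity, and the difficulty is to prove that this trade is profitable for a linear number of entries. We do so without computing either threshold. The outline follows the enhancement method of Aizenman and Grimmett [9] in percolation theory. The local step appends a bounded number of new columns, as in the cavity method for spin glasses.

Section II compares the two problems for matrices in general position and introduces marked matrices. Section III contains the local step, and Section IV derives the linear gap. Section V treats low-pass Fourier matrices, where the loss is much larger. Section VI concludes.

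## II. Recovery orders of $(P_1^{\ge})$ and $(P_\rho^{\ge})$

In this section, we first show that a smooth penalty cannot exceed linear programming on a matrix in general position. We then introduce the quantity that will separate them. Throughout, $A_i$ is the $i$-th column of $A$, $\mathbf 1$ is the all-ones vector, $\|\cdot\|$ is the Euclidean norm, and $h_-=\max\{-h,0\}$.

### A. Comparison for matrices in general position

**Definition 1.** A *penalty* is a function $\rho$ on $[0,\infty)$ with $\rho(0)=0$ and $\rho(t)>0$ for $t>0$. It is *smooth* if it is $C^1$ on $[0,\infty)$ and $\rho'(0)>0$. The *recovery order* $k_\rho(A)$ is the largest $k\le n$ such that every $x\ge0$ with $\|x\|_0\le k$ is the unique solution of $(P_\rho^{\ge})$ for $b=Ax$. For the penalties $t$, $\rho_a(t)$ and $t^p$, we write $k_{\rm LP}$, $k_{\rm FP}$ and $k_{\ell_p}$.

The fraction, logarithmic, SCAD and MCP penalties are smooth. Since $\rho_a(t)=\rho_1(at)$, the order $k_{\rm FP}$ does not depend on $a$.

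**Definition 2.** Let $\rho$ be smooth. A vector $x\ge0$ with support $S$ is *stationary* if $\langle\nabla P_\rho(x),h\rangle\ge0$ for all $h\in\ker A$ with $h_{S^c}\ge0$.

Every local minimizer of $(P_\rho^{\ge})$ is stationary. By Farkas' lemma, a vector $v$ satisfies $\langle v,h\rangle\ge0$ for all such $h$ if and only if some $u\in\mathbb R^m$ satisfies

$$\langle A_i,u\rangle=v_i\ \ (i\in S),\qquad \langle A_i,u\rangle\le v_i\ \ (i\notin S).\tag{1}$$

We say that $A$ is in *general position* if any $m$ columns are linearly independent and no $m+1$ columns lie on an affine hyperplane. Gaussian matrices have this property almost surely. The next lemma is a form of the range space criterion (see, e.g., [10]).

**Lemma 1.** Let $A$ be in general position. If (1) is solvable with $v=\mathbf 1$ whenever $|S|\le k$, then $k_{\rm LP}(A)\ge k$.

*Proof.* Let $h\in\ker A$ and $h_{S^c}\ge0$. Then $\langle\mathbf 1,h\rangle=\langle\mathbf 1-A^Tu,h\rangle\ge0$. In case of equality, $h$ is supported on $\{i:\langle A_i,u\rangle=1\}$. This set has at most $m$ elements, so $h=0$. ∎

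**Theorem 1.** If $A$ is in general position and $\rho$ is smooth, then $k_\rho(A)\le k_{\rm LP}(A)$.

*Proof.* Let $|S|\le k_\rho(A)$. The vector equal to $t>0$ on $S$ and to zero elsewhere is stationary. Letting $t\to0$ gives $\langle\mathbf 1,h\rangle\ge0$ for all $h\in\ker A$ with $h_{S^c}\ge0$. Now apply Farkas' lemma and Lemma 1. ∎

### B. Marked matrices and patterns

Fix

$$\delta\in(0,\tfrac12),\qquad w\in[\tfrac12,2]\setminus\{1\},\qquad R=\frac{4}{\sqrt{1/2}-\sqrt\delta}.$$

The number $w$ will be a value of $\rho'(t)/\rho'(0)$.

**Definition 3.** A *marked matrix* is an $m\times N$ matrix together with a set of marked columns. A *pattern* $\sigma=(S,v)$ consists of $S\subseteq\{1,\dots,N\}$ and $v\in\{1,w\}^N$, where $v_i=w$ is allowed only if $i\in S$ and column $i$ is marked. Its *size* is $|\sigma|=|S|$. Put

$$F_\sigma=\{u:\ \|u\|\le R,\ u\text{ satisfies (1)}\},\qquad \kappa(A)=\min\{|\sigma|:F_\sigma=\emptyset\}.$$

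For real $k\ge0$, put

$$M_k(A)=\min_{|\sigma|\le k}\ \min_{\|h\|\le1,\ h_{S^c}\ge0}\big(\langle v,h\rangle+R\|Ah\|\big).$$

Marking or appending a column cannot increase $\kappa$. In general position with $N>m$, we have $\kappa\le m+1$. If in addition no column is marked, Lemma 1 gives

$$k_{\rm LP}(A)\ge\kappa(A)-1.\tag{2}$$

**Lemma 2.** We have $M_k\le0$, and $M_k<0$ if and only if $\kappa\le k$. For fixed marks, $M_k$ is $R$-Lipschitz in the Frobenius norm of $A$.

*Proof.* By the minimax theorem, the inner minimum equals

$$\max_{\|u\|\le R}\ \min_{\|h\|\le1,\ h_{S^c}\ge0}\langle v-A^Tu,h\rangle.$$

The minimum over $h$ is zero if $u$ satisfies (1) and is negative otherwise. The Lipschitz bound is immediate from the definition. ∎

## III. The effect of marking a block of Gaussian columns

In this section, we prove that marking a bounded number of columns lowers $\kappa$ with probability bounded away from zero. In Sections III and IV, Gaussian matrices have independent $N(0,1)$ entries, $m/n\to\delta$, and $n$ is sufficiently large. The positive constants $c,C$ may change from line to line. They depend only on $\delta$, $w$ and, where it occurs, $\eta$.

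### A. Preliminary results

Let $\bar\Phi(t)=\mathbb P(N(0,1)\ge t)$. We use the following standard results, in which $g$ is a standard Gaussian vector.

**(G1) Concentration and isoperimetry** [11, Sec. 5.2]. Let $f$ be $K$-Lipschitz. Then $\mathbb P(|f(g)-\mathbb Ef(g)|>t)\le2e^{-t^2/2K^2}$. Moreover, $I(t)=\bar\Phi^{-1}(\mathbb P(f(g)\ge t))$ satisfies $I(t+r)\ge I(t)+r/K$ for $r\ge0$.

**(G2) Gordon's inequality** [12]. For an $m\times N$ Gaussian matrix $A$ and a compact set $Z$ of unit vectors,
$$\mathbb E\min_{\|u\|=1}\max_{z\in Z}\langle u,Az\rangle\ge\mathbb E\max_{z\in Z}\langle g,z\rangle-\sqrt m.$$

**(G3) Least singular value** [13, Prop. A.3]. For an $m\times q$ Gaussian matrix with $2\le q\le m$,
$$\mathbb P(s_{\min}\le t)\le\big(e\,t\sqrt m/(m-q+1)\big)^{m-q+1}.$$

**(G4) Hypercontractivity** [14, Sec. 11.1]. Let $G$ be a Gaussian matrix, and let $\theta,\theta'$ be unit vectors with $|\langle\theta,\theta'\rangle|\le\zeta$. For measurable sets $E,E'$,
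$$\mathbb P(G\theta\in E,\ G\theta'\in E')\le\big(\mathbb P(g\in E)\,\mathbb P(g\in E')\big)^{1/(1+\zeta)}.$$

**(G5) Dudley's inequality** [11, Thm. 8.1.6]. Let $X_\theta$ be a continuous process on a subset of a ball of radius $r$ in $\mathbb R^l$. Suppose that $\mathbb P(|X_\theta-X_{\theta'}|>tK\|\theta-\theta'\|)\le2e^{-t^2/2}$ for all $t>0$. Then its oscillation is at most $CKr(\sqrt l+y)$ with probability at least $1-2e^{-y^2}$.

**Lemma 3.** For every $\eta\in(0,\delta/2]$ there is $\varepsilon\in(0,1)$ with the following property. If $n\le N\le n+\sqrt n$, then with probability at least $1-e^{-cn}$ an $m\times N$ Gaussian matrix satisfies:

(a) For every $h$ there is $z\ge0$ with $A(h+z)=0$ and $\|z\|_1=R\|Ah\|/2$.

(b) Every unit vector $h\in\ker A$ has at least $m-\eta n$ entries with $|h_i|\ge\varepsilon/\sqrt n$.

(c) For every $T$ with $|T|\ge m+\eta n$ and every $v\in\{1,w\}^N$, some unit vector $z\in\ker A$ supported on $T$ has $\langle v,z\rangle\le-\varepsilon\sqrt n$.

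*Proof.* (a) Apply (G2) to the set of nonnegative unit vectors. The right side is $(1+o(1))\sqrt{N/2}-\sqrt m=(4/R+o(1))\sqrt N$. By (G1), the min-max is at least $2\sqrt N/R$ with the required probability. Since $\|z\|_1\le\sqrt N$ on $Z$, we obtain $\max_i\langle A_i,u\rangle\ge2/R$ for every unit $u$. The convex hull of the columns therefore contains the ball of radius $2/R$, which gives (a).

(b) Let $q=\lfloor m-\eta n\rfloor$. By (G3), a given set $T$ of size $q$ has $s_{\min}(A_T)\le c_1\sqrt n$ with probability at most $(ec_1/\eta)^{\eta n}$, provided $c_1<\eta/e$. For small $c_1$, a union bound excludes this for all such $T$. The operator norm of $A$ is at most $2\sqrt n$ except with exponentially small probability.

If $h$ violates (b), some $T$ of size $q$ contains all its entries of magnitude at least $\varepsilon/\sqrt n$. Then $\|h_{T^c}\|\le2\varepsilon$, and $Ah=0$ gives $\|h_T\|\le4\varepsilon/c_1$. This contradicts $\|h\|=1$ for small $\varepsilon$.

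(c) The kernel of $A_T$ is a uniformly random subspace of dimension $d=|T|-m\ge\eta n$. Let $\Pi$ be the projection onto it. Then $\|\Pi v_T\|^2/\|v_T\|^2$ has the $\mathrm{Beta}(d/2,m/2)$ law. Bounding the normalizing integral from below by its part over $[0,1/2]$, we get

$$\mathbb P\big(\|\Pi v_T\|^2\le y\|v_T\|^2\big)\le2^{N/2}y^{\eta n/2}\qquad(0<y<1).$$

For small $y$, a union bound covers the at most $4^N$ pairs $(T,v)$. Since $\|v_T\|\ge\sqrt m/2$, we may take $z=-\Pi v_T/\|\Pi v_T\|$. ∎

Since $v\le2\cdot\mathbf 1$, the correction in (a) satisfies

$$\langle v,h+z\rangle\le\langle v,h\rangle+R\|Ah\|.\tag{3}$$

Together with the proof of Lemma 2, this shows that under (a),

$$F_\sigma=\emptyset\ \Longrightarrow\ \text{some }h\in\ker A\text{ has }h_{S^c}\ge0\text{ and }\langle v,h\rangle<0.\tag{4}$$

The next lemma turns infeasibility into infeasibility with a margin, at a small cost in size.

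**Lemma 4.** On the event of Lemma 3, for any marks, $M_{\kappa+4\eta n}\le-\varepsilon'\sqrt n$, where $\varepsilon'=\varepsilon^2\sqrt\eta/2$.

*Proof.* Take a pattern $(S,v)$ attaining $\kappa$ and a unit vector $h$ as in (4). Let $T_0=\{i:|h_i|\ge\varepsilon/\sqrt n\}$. By (b), adding at most $2\eta n+1$ indices to $T_0$ gives a set $T$ with $|T|\ge m+\eta n$. Take $z$ from (c), and put

$$h'=(h+\varepsilon\sqrt\eta\,z)/2.$$

Then $Ah'=0$, $\|h'\|\le1$ and $\langle v,h'\rangle\le-\varepsilon'\sqrt n$. If $i\notin S$ and $h'_i<0$, then $i\in T\setminus T_0$ or $z_i^2>1/(\eta n)$. There are at most $3\eta n+1$ such indices. Adding them to $S$, with $v$ unchanged, proves the claim. ∎

From now on $L$ is a large integer, chosen in terms of $\delta$ and $w$ before $n$ tends to infinity. For $l\le L$, fix an $L^{-2}$-net $\mathcal N_l$ of the unit sphere of $\mathbb R^l$ with $|\mathcal N_l|\le L^{3l}$.

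**Lemma 5.** Let $f:\mathbb R^m\to\mathbb R$ be $R$-Lipschitz, and let $G$ be an $m\times l$ Gaussian matrix with $l\le L$. With probability at least $1-e^{-L^2}$, we have $|f(G\theta)-f(G\theta')|\le1$ for all $\theta\in\mathcal N_l$ and all unit $\theta'$ with $\|\theta-\theta'\|\le L^{-2}$.

*Proof.* We use an observation of Schechtman [15]. For unit vectors $\theta,\theta'$, the vectors $G(\theta+\theta')$ and $G(\theta-\theta')$ are independent. Given the first, $f(G\theta)-f(G\theta')$ is an odd, $R\|\theta-\theta'\|$-Lipschitz function of a standard Gaussian vector. By (G1), the hypothesis of (G5) holds with $K=R$.

Apply (G5) with $r=L^{-2}$ and $y=2L$ around each net point. The oscillation is $O(1/L)$, and the total failure probability is at most $2L^{3L}e^{-4L^2}\le e^{-L^2}$. ∎

### B. Two tail estimates

For a marked matrix $A$ and an integer $0\le j<\kappa(A)$, define

$$f_j(g)=\max_{|\sigma|\le j}\ \min_{u\in F_\sigma}\langle g,u\rangle,\qquad Q(j,t)=\mathbb P\big(f_j(g)\ge t\big).$$

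Here $A$ is fixed and the probability is over a standard Gaussian $g\in\mathbb R^m$. The functions $f_j$ are $R$-Lipschitz and nondecreasing in $j$.

**Lemma 6.** There is $\gamma>0$, independent of $L$, with the following property. Put $D=\lfloor\gamma L\rfloor$. Let $A$ be an $m\times n$ Gaussian matrix whose columns are marked with probability $\alpha\in[0,1]$, independently of each other and of the entries. With probability at least $1/2$, there is an integer $j_0\ge0$ such that $j_0+D<\kappa(A)$ and

$$Q(j_0,-L^{1/8})\ge L^{-4L},\qquad Q(j_0+D,-\sqrt D/2)\le\tfrac12.\tag{5}$$

How large $L$ and $n$ must be does not depend on $\alpha$.

*Proof.* Append an independent $m\times L$ Gaussian matrix $G$, marked in the same way. Write $A^+=[A,G]$ and $\kappa^+=\kappa(A^+)\le\kappa(A)$. We first show that the event

$$\mathcal E=\Big\{\kappa^+\ge3D\ \text{ and }\ \max_{\|\theta\|=1}f_{\kappa^+-3D}(G\theta)\ge1-L^{1/8}\Big\}$$

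has probability at least $7/8$.

Fix $A^+$ in general position satisfying Lemma 3 with $\eta=\delta/2$. Take a pattern $(S,v)$ attaining $\kappa^+$ and a vector as in (4). Applying (a) to $\mathbf 1$ gives a strictly positive kernel vector. Adding a suitable positive multiple of it and normalizing, we obtain

$$h\in\ker A^+,\qquad\|h\|=1,\qquad h_{S^c}\ge0,\qquad\langle v,h\rangle=0.$$

The normalization is possible because the sum is strictly positive on $S^c\ne\emptyset$.

By (b), at least $\delta n/3$ entries of $h$ have magnitude at least $\varepsilon/\sqrt n$. Also $\|h_{S^c}\|_1=-\langle v_S,h_S\rangle\le2\|h_S\|_1$. Hence

$$\varepsilon\delta\sqrt n/3\le\|h\|_1\le3\sqrt{|S|}.$$

Thus $|S|\ge4\gamma n$, where we set $\gamma=(\varepsilon\delta/18)^2$.

Let $B$ be a uniformly random set of $L$ column indices. By Chebyshev's inequality, with probability $1-O(1/L)$,

$$|S\cap B|\ge3D,\qquad\|h_B\|^2\ge\varepsilon^2\delta L/(4n).$$

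The variable $\langle v_B,h_B\rangle$ has mean zero and variance at most $4L/n$. Therefore, with probability $1-O(L^{-1/4})$, the unit vector $\theta=h_B/\|h_B\|$ also satisfies $\langle v_B,\theta\rangle\ge1-L^{1/8}$.

For such $B$, let $\sigma'$ be the restriction of $(S,v)$ to the matrix $A^+_{B^c}$. Its size is at most $\kappa^+-3D$, and every $u\in F_{\sigma'}$ satisfies

$$\langle A^+_Bh_B,u\rangle=-\sum_{i\notin B}h_i\langle A_i^+,u\rangle\ge-\sum_{i\notin B}v_ih_i=\langle v_B,h_B\rangle.$$

So $\mathcal E$ holds for the pair $(A^+_{B^c},A^+_B)$. This pair, with its marks, has the same law as $(A,G)$. Hence $\mathbb P(\mathcal E)\ge7/8$.

By Markov's inequality, $\mathbb P(\mathcal E\mid A)\ge3/4$ with probability at least $1/2$. Fix such a marked matrix $A$. Let $j^*\le\kappa(A)$ be the least integer with $\mathbb P(\kappa^+\le j^*\mid A)\ge1/2$, and put $j_0=j^*-3D$. The event $\mathcal E\cap\{\kappa^+\le j^*\}$ has conditional probability at least $1/4$. It follows that $j_0\ge0$. Monotonicity in $j$, Lemma 5 and a union bound then give

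$$L^{3L}\,Q(j_0,-L^{1/8})\ge\tfrac14-e^{-L^2}.$$

This proves the first inequality in (5).

For the second, put $g=-(G_1+\dots+G_D)/\sqrt D$. Suppose that $f_{j_0+D}(g)\ge-\sqrt D/2$. Then, for some pattern $\sigma$ of $A$ with $|\sigma|\le j_0+D$, no $u\in F_\sigma$ has $\langle G_i,u\rangle=1$ for all $i\le D$. Adding these $D$ columns to the pattern with value $1$ gives $\kappa^+\le j_0+2D<j^*$. By the choice of $j^*$, this has conditional probability less than $1/2$. ∎

### C. The gain from one block

We now use (5) to find a rare event on which the value $w$ makes a small pattern infeasible while the value $1$ does not.

**Theorem 2.** Let $L$ be large, and let $A$ be a fixed marked matrix satisfying the conclusion of Lemma 6. There is $l\le L$ such that, for an $m\times l$ Gaussian matrix $G$,

$$\mathbb P\Big(\kappa([A,G])\text{ with }G\text{ fully marked}\ <\ \kappa([A,G])\text{ with }G\text{ unmarked}\Big)\ge\tfrac12L^{-4L}.$$

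*Proof.* In this proof, $o(\cdot)$ refers to $L\to\infty$ and is uniform in $A$, $m$ and $n$. Put

$$\beta=|1-w|/8,\qquad K=\lceil1/\beta\rceil,\qquad I(j,t)=\bar\Phi^{-1}(Q(j,t)).$$

The function $I$ is nonincreasing in $j$ and nondecreasing in $t$.

*(1) Choice of a scale.* Let $r_i=\lceil L^{1/8}\rceil(4K)^i$, and let $q$ be the largest index with $r_q\le L^{1/4}$. Then $q$ is of order $\log L$. For $0\le i\le q$, set

$$j_i=j_0+i\lfloor D/q\rfloor,\qquad I_i=I(j_i,-r_i).$$

The first bound in (5) gives $I_0\le\sqrt{8L\log L}$. The second bound and (G1) give $I_q\ge(\sqrt D/2-L^{1/4})/R$. Thus

$$\sqrt{8L\log L}\ge I_0\ge I_1\ge\dots\ge I_q\ge c\sqrt L.\tag{6}$$

Consequently, some $i<q$ satisfies

$$I_i/I_{i+1}\le(C\sqrt{\log L})^{1/q}=1+o(1).\tag{7}$$

Fix this $i$, and put $s=2Kr_i$, $l=s^2$ and $t=-3\beta s$. Then $l$ is even, $L^{1/8}\le s\le L^{1/4}$, $r_{i+1}=2s$, and $-r_{i+1}\le t\le-r_i$.

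For $j_i\le j\le j_{i+1}$, the value $I(j,t)$ lies in $[I_{i+1},I_i]$. This range of $j$ contains at least $cL/(l\log L)$ consecutive steps of length $l$. By (6), there is $j$ with $j_i\le j-l<j\le j_{i+1}$ and

$$I(j-l,t)-I(j,t)\le Cl(\log L)^{3/2}/\sqrt L=o(s).\tag{8}$$

*(2) A rare event.* Let $y\in\mathbb R^l$ equal $w$ on the first half of the coordinates and $1$ on the second half. Choose the sign in

$$\theta_0=\pm(1,\dots,1,-1,\dots,-1)/s$$

so that $\langle\theta_0,y\rangle=-4\beta s$. Here the two halves have equal length, so $\|\theta_0\|=1$ and $\langle\theta_0,\mathbf 1\rangle=0$. Define

$$E_0=\{f_{j-l}(G\theta_0)\ge t\},\qquad X=I(j-l,t),\qquad Q_0=\mathbb P(E_0)=\bar\Phi(X).$$

By (5) and (6), $L^{-4L}\le Q_0\le e^{-cL}$.

On $E_0$, some pattern $\sigma$ of $A$ with $|\sigma|\le j-l$ has $\langle\theta_0,G^Tu\rangle\ge-3\beta s$ for all $u\in F_\sigma$. Hence no such $u$ satisfies $G^Tu=y$. If $G$ is fully marked, we may add its columns to $\sigma$ with the values $y$. This gives $\kappa([A,G])\le j$.

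*(3) The unmarked block.* Suppose that

$$f_j(G\theta)\le\langle\theta,\mathbf 1\rangle\quad\text{for every unit vector }\theta.\tag{9}$$

Then, for every pattern $\sigma$ of $A$ with $|\sigma|\le j$, no hyperplane strictly separates $\mathbf 1$ from the nonempty compact convex set $G^TF_\sigma$. So some $u\in F_\sigma$ has $G^Tu=\mathbf 1$. If $G$ is unmarked, this $u$ is feasible for every extension of $\sigma$ to $[A,G]$. Thus $\kappa([A,G])>j$.

It remains to show that $E_0$ and the failure of (9) occur together with probability at most $Q_0/2$.

*(4) The union bound.* Outside the exceptional event of Lemma 5 for $f_j$, the failure of (9) implies one of the events

$$E_\theta=\{f_j(G\theta)\ge\langle\theta,\mathbf 1\rangle-2\},\qquad\theta\in\mathcal N_l.$$

Suppose first that $\langle\theta,\mathbf 1\rangle\ge-\beta s$. Then $\mathbb P(E_\theta)\le Q(j,-2\beta s)$. By (G1) and (8),

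$$I(j,-2\beta s)\ge I(j,t)+\beta s/R\ge X+\beta s/(2R).$$

Since $\bar\Phi(X+r)\le e^{-Xr}\bar\Phi(X)$ for $X,r\ge0$, we obtain

$$\mathbb P(E_\theta)\le Q_0\,e^{-cs\sqrt L}.$$

Suppose next that $\langle\theta,\mathbf 1\rangle<-\beta s$. The unit vectors $\theta_0$ and $\mathbf 1/s$ are orthogonal, so $|\langle\theta,\theta_0\rangle|\le\zeta:=\sqrt{1-\beta^2}<1$. By (7), $I_{i+1}\ge(1-o(1))X$. As $\langle\theta,\mathbf 1\rangle-2\ge-2s$,

$$\mathbb P(E_\theta)\le Q(j,-2s)\le\bar\Phi(I_{i+1})\le Q_0^{\,1-o(1)}.$$

Now (G4) gives

$$\mathbb P(E_0\cap E_\theta)\le Q_0^{(2-o(1))/(1+\zeta)}\le Q_0\,e^{-cL}.$$

The net has at most $\exp(3s^2\log L)$ points, and $s^2\log L$ is both $o(s\sqrt L)$ and $o(L)$. Therefore

$$\mathbb P(E_0\text{ holds and (9) fails})\le o(Q_0)+e^{-L^2}\le Q_0/2.\qquad∎$$

## IV. The linear gap for Gaussian matrices

In this section, we add up the gains of Theorem 2 and convert the result into a signal that is not recovered. The integer $L$ is now fixed.

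**Theorem 3.** Let $0<\delta<1/2$ and $w\in[1/2,2]\setminus\{1\}$. There is $c=c(\delta,w)>0$ with the following property. Let $A$ be an $m\times n$ Gaussian matrix with $m/n\to\delta$. For large $n$, with probability at least $1-e^{-cn}$, there are a set $S$, a vector $v\in\{1,w\}^n$ equal to $1$ outside $S$, and $h\in\ker A$ with $h_{S^c}\ge0$, such that

$$|S|\le k_{\rm LP}(A)-cn,\qquad\langle v,h\rangle\le-cn,\qquad\|h\|_1\le2n,\qquad\|h_-\|^2\le n.\tag{10}$$

*Proof.* *(1) A gap in expectation.* Let $\phi_N(\alpha)$ be the mean of $\kappa$ for an $m\times N$ Gaussian matrix whose columns are marked independently with probability $\alpha$. Let $\Delta_N(\alpha)\ge0$ be the mean decrease of $\kappa$ when one given column changes from unmarked to marked. Differentiating the polynomial $\phi_N$ gives Russo's formula,

$$-\phi_N'(\alpha)=N\Delta_N(\alpha).$$

Let $\alpha\in[1/3,2/3]$. Take $n$ randomly marked columns and $l$ further columns. Let $Y_l\ge0$ be the decrease of $\kappa$ when the last $l$ columns change from all unmarked to all marked. Lemma 6 and Theorem 2 give

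$$\sum_{l=1}^L\mathbb EY_l\ge\tfrac14L^{-4L}.$$

Mark the $l$ columns one at a time. At each step, the marks on the other $l-1$ columns form a configuration of probability at least $3^{-l}$ under random marking. Hence $\mathbb EY_l\le l3^l\Delta_{n+l}(\alpha)$. We integrate over $[1/3,2/3]$ and use that each $\phi_N$ is nonincreasing. This yields a constant $c_0>0$ and a deterministic $N\in\{n+1,\dots,n+L\}$ with

$$\phi_N(0)-\phi_N(1)\ge c_0n.\tag{11}$$

Put $\eta=\min\{c_0/12,\delta/2\}$, and take $\varepsilon'$ from Lemma 4. Extend $A$ to an $m\times N$ Gaussian matrix $A^+$. Superscripts $0$ and $1$ will indicate that no column, or every column, is marked.

*(2) Success of linear programming.* Let $k'=\phi_N(0)-\eta n\ge0$. Since $0\le\kappa\le n$, we have $\mathbb P(\kappa^0(A^+)>k')\ge\eta$. On this event $M^0_{k'}(A^+)=0$, by Lemma 2. Two applications of (G1) give $\mathbb EM^0_{k'}(A^+)\ge-C$ and then

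$$\mathbb P\big(M^0_{k'}(A^+)\le-\varepsilon'\sqrt n\big)\le e^{-cn}.$$

By Lemma 4, $\kappa^0(A^+)>k'-4\eta n$ except with exponentially small probability. Since $\kappa^0(A)\ge\kappa^0(A^+)$, inequality (2) then gives

$$k_{\rm LP}(A)\ge\phi_N(0)-5\eta n-1.\tag{12}$$

*(3) Failure with marks.* By Markov's inequality, $\kappa^1(A^+)\le\phi_N(1)+\eta n$ with probability at least $\eta/2$. Put $k=\phi_N(1)+5\eta n$. Lemma 4 and (G1) give

$$\mathbb EM_k^1(A^+)\le-\varepsilon'\sqrt n+C.$$

Delete a uniformly random set $B$ of $N-n$ columns, and restrict the optimal pattern and vector $h$ to the remaining columns. The objective increases by at most $\sum_{i\in B}(2+R\|A_i^+\|)|h_i|$. The mean of this sum is at most

$$\frac LN\big(2\sqrt N+R\sqrt{mN}\big)\le L(2+R).$$

The remaining matrix has the law of $A$. Hence $\mathbb EM_k^1(A)\le-\varepsilon'\sqrt n+C$. By (G1), $M_k^1(A)\le-\varepsilon'\sqrt n/2$ except with exponentially small probability.

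Let $(S,v)$ and $h^0$ attain $M_k^1(A)$. By (11) and (12), $|S|\le k\le k_{\rm LP}(A)-\eta n$. Also $R\|Ah^0\|\le-\langle v,h^0\rangle\le2\sqrt n$. Take the correction $z\ge0$ of Lemma 3(a) for $h^0$, so that $\|z\|_1\le\sqrt n$. By (3), the vector $h=\sqrt n\,(h^0+z)$ satisfies (10). ∎

We can now state the main result.

**Theorem 4.** Let $A$ be an $m\times n$ Gaussian matrix, where $m/n\to\delta\in(0,1/2)$ and $n$ is sufficiently large.

(1) For every fixed smooth nonlinear penalty $\rho$, there are $c,t_1,t_2>0$, depending only on $\delta$ and $\rho$, with the following property. With probability at least $1-e^{-cn}$, some $x\in\{0,t_1,t_2\}^n$ with $\|x\|_0\le k_{\rm LP}(A)-cn$ is not stationary. In particular,
$$k_\rho(A)\le k_{\rm LP}(A)-cn.$$
For the fraction function, $c$ and the event can be chosen independently of $a$.

(2) There is $c=c(\delta)\in(0,1)$ such that, with probability at least $1-e^{-cn}$,
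$$k_{\ell_p}(A)\le k_{\rm LP}(A)-cn\qquad\text{for all }p\in(1-c/2,1).$$

*Proof.* (1) Normalize so that $\rho'(0)=1$. The derivative is continuous and not constant, so some $t_2>0$ has $w:=\rho'(t_2)\in[1/2,2]\setminus\{1\}$. Apply Theorem 3, and choose $t_1>0$ with $|\rho'(t_1)-1|\le c/4$.

For $i\in S$, put $x_i=t_2$ if $v_i=w$ and $x_i=t_1$ if $v_i=1$. Put $x_i=0$ outside $S$. By (10),

$$\langle\nabla P_\rho(x),h\rangle\le\langle v,h\rangle+\tfrac c4\|h\|_1\le-\tfrac c2n<0.\tag{13}$$

For the fraction function, $\rho_a'(t)/\rho_a'(0)=(1+at)^{-2}$. We may take $w=1/2$, $t_1=c/(8a)$ and $t_2=(\sqrt2-1)/a$ for every $a$.

(2) Apply Theorem 3 with $w=1/2$. Since $0\le v_i\le1$, (10) gives

$$\sum_{i\notin S}h_i-\|h_-\|_1\le-cn.$$

We choose the amplitudes as in [8, proof of Thm. 3]. Put $x_i=|h_i|$ where $h_i<0$, put $x_i=T>0$ on the rest of $S$, and put $x_i=0$ outside $S$. Then $x+h$ is feasible. For $p<1$,

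$$\lim_{T\to\infty}\big(\|x+h\|_p^p-\|x\|_p^p\big)=\sum_{i\notin S}h_i^p-\|h_-\|_p^p.$$

For $t\ge0$ we have $t-(1-p)t^2\le t^p\le t+(1-p)$. The left inequality follows from $t^p\ge t(1-(1-p)\log t)$, and the right one from concavity. By (10), the limit is at most $-cn+2(1-p)n<0$. Thus $x$ is not a minimizer for large $T$. ∎

Theorems 1 and 4 show that, in this regime, the linear penalties are the only fixed smooth penalties whose recovery order is within $o(n)$ of the best one. Passing to the regularization form does not restore the lost signal.

**Corollary 1.** Let $x$ be the signal of Theorem 4(1) for $\rho_a$, and let $b=Ax$. Then $x$ is the unique solution of $(P_1^{\ge})$. However, some neighborhood of $x$ contains no stationary point of $(FP_{a,\lambda}^{\ge})$ for any $\lambda>0$.

*Proof.* The first claim holds because $\|x\|_0\le k_{\rm LP}(A)$. By (13), every $y\ge0$ close enough to $x$ has $y_S>0$ and $\langle\nabla P_{\rho_a}(y),h\rangle<0$. If such a $y$ were stationary, then

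$$\nu=2A^T(Ay-b)+\lambda\nabla P_{\rho_a}(y)$$

would satisfy $\nu\ge0$ and $\nu_S=0$. This gives $0\le\langle\nu,h\rangle=\lambda\langle\nabla P_{\rho_a}(y),h\rangle<0$, a contradiction. ∎

For fixed $\lambda>0$ and step size below $\|A\|_2^{-2}$, all accumulation points of the nonnegative iterative thresholding algorithm are stationary [1, Thm. 9]. Hence none lies in this neighborhood, whatever the initial point.

## V. The gap for low-pass Fourier matrices

The constant in Theorem 4 is very small. In this section, we give an explicit matrix, with orthogonal rows and columns of equal norm, on which almost all of the recovery order is lost.

Let $m=2d$ and $n\ge m+2$. Let $A$ have the rows $\cos(2\pi jt/n)$ and $\sin(2\pi jt/n)$ for $1\le j\le d$, where $t\in\mathbb Z_n$ indexes the columns. Thus the zero frequency is not measured.

Part (1) below is the classical neighborliness of cyclic polytopes (see, e.g., [2]). The tools for parts (2) and (3), finite differences and products of low-degree polynomials, come from the stability theory of super-resolution [16], [17].

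**Theorem 5.** For this matrix, the following hold.

(1) $k_{\rm LP}(A)=m/2$.

(2) If $r\ge1$ is an integer, $2r+1\le n$ and $2(r+1)\,m\sin^{2r}\!\big(\frac{\pi m}{2n}\big)<1$, then $k_{\rm FP}(A)\le r$.

(3) If $k\ge1$ is an integer and $(44n/m)^{2k}\le m$, then $k_{\rm FP}(A)\ge k$.

In particular, $k_{\rm FP}(A)=\Theta(\log m)$ when $m/n\to\delta\in(0,1)$.

*Proof.* Let $q$ be a real trigonometric polynomial in $2\pi t/n$ of degree at most $d$, with mean $\bar q$ on $\mathbb Z_n$. Every $h\in\ker A$ satisfies

$$\langle q,h\rangle=\bar q\,\Sigma,\qquad\Sigma:=\sum_th_t.\tag{14}$$

(1) Let $|S|\le d$ and $h\in\ker A$ with $h_{S^c}\ge0$. Taking $q(t)=\prod_{s\in S}\sin^2(\pi(t-s)/n)$ in (14) gives $\Sigma\ge0$. If $\Sigma=0$, then $h_{S^c}=0$, and omitting one factor of $q$ at a time shows that $h=0$. Hence $k_{\rm LP}\ge d$.

Conversely, any $m+2$ columns support a nonzero $h\in\ker A$ with $\Sigma=0$. After a change of sign if necessary, $h_-$ has at most $d+1$ nonzero entries. It has the same measurements and the same $\ell_1$-norm as $h_-+h\ge0$.

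(2) Choose an even $t_0\in[0,2r]$ with $\binom{2r}{t_0}\ge4^r/(2r+2)$. Let $x$ equal $\tau$ on $\{1,3,\dots,2r-1\}$, equal $1/\tau$ at $t_0$, and vanish elsewhere. Suppose that $x$ is stationary.

Take $u$ from (1) with $v_t=(1+ax_t)^{-2}$, and put $q=\mathbf 1-A^Tu$. This polynomial has mean $1$ and is nonnegative on $\mathbb Z_n$, so its Fourier coefficients have modulus at most $1$. Therefore

$$\sum_{t=0}^{2r}(-1)^t\binom{2r}tq(t)\le m\,4^r\sin^{2r}\!\Big(\frac{\pi m}{2n}\Big).$$

As $\tau\to0$, the odd terms tend to zero and $q(t_0)\to1$. The other even terms are nonnegative. The left side is thus at least $4^r/(2r+2)-o(1)$, which contradicts the hypothesis for small $\tau$.

(3) The hypothesis implies $m\ge4k$. Let $x\ge0$ have support $S$ with $|S|\le k$. Let $h\in\ker A$ be nonzero with $x+h\ge0$. By the proof of (1), $\Sigma>0$. We first bound the nonnegative entries of $h$.

Let $Z=\{s:h_s<0\}\subseteq S$ and $t_0\notin Z$. For $s\in Z$, let $D_s$ be the circular distance from $s$ to $t_0$, and put

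$$d_s=\min\{\lfloor m/(4k)\rfloor,\lfloor n/(2D_s)\rfloor\}.$$

Let $J\ge0$ be the Fejér kernel of degree $\lfloor d/2\rfloor$, normalized by $J(0)=1$. Its mean is at most $4/m$. The polynomial

$$q(t)=J(t-t_0)\prod_{s\in Z}\frac{\sin^2(\pi d_s(t-s)/n)}{\sin^2(\pi d_sD_s/n)}$$

is nonnegative, has degree at most $d$, vanishes on $Z$, and equals $1$ at $t_0$.

If $s$ is the $i$-th closest point of $Z$ to $t_0$, then $D_s\ge i/2$, and

$$\sin\frac{\pi d_sD_s}n\ge\frac{2d_sD_s}n\ge\min\Big\{\frac{mD_s}{4kn},\frac12\Big\}\ge\frac{mi}{8kn}.$$

The product of these sines is at least $k!\,(m/(8kn))^k\ge(m/(8en))^k$. By (14),

$$h_{t_0}\le H:=\frac4m\Big(\frac{8en}m\Big)^{2k}\Sigma.$$

Since $4k\le4^k$ and $16e<44$, we have $kH<\Sigma$.

Put $\chi=\rho_a(H)/H$. For $t\notin S$, concavity gives $\rho_a(h_t)\ge\chi h_t$. For $t\in S$, we have

$$\rho_a(x_t+h_t)-\rho_a(x_t)\ge\chi(h_t-H).$$

Indeed, this follows from monotonicity if $0\le h_t\le H$. If $h_t<0$, it follows from subadditivity and the bound $\rho_a(y)\le\chi(H+y)$ for $y\ge0$. Summing over $t$,

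$$P_{\rho_a}(x+h)-P_{\rho_a}(x)\ge\chi(\Sigma-kH)>0.\qquad∎$$

As an example, take the dimensions $m=100$ and $n=256$ used in [1]. For $r=7$, the quantity in part (2) is less than $0.71$. On this matrix, linear programming recovers every $50$-sparse nonnegative signal, while for each $a>0$ the fraction function misses an $8$-sparse one.

## VI. Conclusion

In this paper, we compared the fraction function with linear programming in the uniform recovery of sparse nonnegative signals. On matrices in general position, the fraction function never has the larger recovery order. On Gaussian matrices with $m/n\to\delta\in(0,1/2)$, its order is smaller by a linear amount with high probability. The same holds there for every fixed smooth nonlinear penalty and for $\ell_p$ with $p<1$ close to $1$. On low-pass Fourier matrices of proportional size without the zero frequency, its order is logarithmic in $m$, against $m/2$ for linear programming.

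The dependence of the parameter on $b$ in the equivalence theorem of [1] therefore cannot be removed, even well inside the range where linear programming always succeeds. We have not determined the size of the Gaussian gap, and our proof does not cover $\delta\ge1/2$, where Lemma 3(a) is not available.

## References

[1] A. Cui, H. Li, M. Wen, and J. Peng, "Recovering sparse nonnegative signals via non-convex fraction function penalty," arXiv:1707.06576, 2017.

[2] D. L. Donoho and J. Tanner, "Sparse nonnegative solution of underdetermined linear equations by linear programming," *Proc. Natl. Acad. Sci. USA*, vol. 102, 2005.

[3] D. L. Donoho and J. Tanner, "Neighborliness of randomly projected simplices in high dimensions," *Proc. Natl. Acad. Sci. USA*, vol. 102, 2005.

[4] M. Stojnic, "Lifting $\ell_1$-optimization strong and sectional thresholds," arXiv:1306.3770, 2013.

[5] R. Gribonval and M. Nielsen, "Highly sparse representations from dictionaries are unique and independent of the sparseness measure," *Appl. Comput. Harmon. Anal.*, vol. 22, 2007.

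[6] H. Tran and C. Webster, "A class of null space conditions for sparse recovery via nonconvex, non-separable minimizations," arXiv:1710.07348, 2017.

[7] L. Chen and Y. Gu, "The convergence guarantees of a non-convex approach for sparse recovery," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[8] M. Wang, W. Xu, and A. Tang, "On the performance of sparse recovery via $\ell_p$-minimization $(0\le p\le1)$," *IEEE Trans. Inf. Theory*, vol. 57, 2011; arXiv:1011.5936.

[9] M. Aizenman and G. Grimmett, "Strict monotonicity for critical points in percolation and ferromagnetic models," *J. Stat. Phys.*, vol. 63, 1991.

[10] Y.-B. Zhao, "Equivalence and strong equivalence between the sparsest and least $\ell_1$-norm nonnegative solutions of linear systems and their applications," *J. Oper. Res. Soc. China*, vol. 2, 2014.

[11] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

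[12] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, 1985.

[13] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Rev.*, vol. 53, 2011.

[14] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.

[15] G. Schechtman, "Two observations regarding embedding subsets of Euclidean spaces in normed spaces," *Adv. Math.*, vol. 200, 2006.

[16] D. L. Donoho, "Superresolution via sparsity constraints," *SIAM J. Math. Anal.*, vol. 23, 1992.

[17] V. I. Morgenshtern and E. J. Candès, "Super-resolution of positive sources: The discrete setup," *SIAM J. Imaging Sci.*, vol. 9, 2016.
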